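\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\cS{{\cal S}}
\def\ep{\varepsilon}

\begin{document}

\title{A dimension-free entropy power inequality\\
for polynomials in independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy power inequality is extended from sums to polynomials. Let $f$ have
degree $d$, and let $X_1,\dots,X_n$ be independent with finite entropies. We show
that the entropy power $N$ satisfies
$$
N(f(X))\ \ge\ \frac{1}{2e^2d^2}\sum_{i=1}^n N(X_i)\,e^{2\E\log|\partial_i f(X)|},
$$
provided that the logarithms of the non-zero partial derivatives are integrable.
The constant depends neither on $n$ nor on the distributions, and its order in $d$
is optimal. The proof rests on a Young-type inequality for polynomial maps, with a
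constant independent of the number of variables. For variables with bounded
densities we deduce a Carbery--Wright type estimate and, under a moment condition,
two-sided bounds for the entropy power of every non-constant polynomial. If,
moreover, the variables and the coefficients are non-negative and no variable
dominates, we obtain two-sided bounds for the maximum of the density.
\end{abstract}

\section{Introduction}

To approximate the law of a statistic, one usually has to know that this law is not
too concentrated. In high-dimensional problems such information is needed with
constants that do not depend on the number of variables. For a random variable $\xi$
with density $p$, concentration is commonly measured by the maximum of the density
and by the entropy power,
$$
M(\xi)=\operatorname*{ess\,sup}_x\,p(x),\qquad N(\xi)=e^{2h(\xi)},\qquad
h(\xi)=-\int p\log p .
$$
For weighted sums of independent variables one has
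\begin{equation}\label{linear}
N\Big(\sum_i a_iX_i\Big)\ge\sum_i a_i^2N(X_i),\qquad
M^{-2}\Big(\sum_i a_iX_i\Big)\ge\frac12\sum_i a_i^2M^{-2}(X_i).
\end{equation}
The first bound is the Shannon--Stam inequality \cite{Stam}. The second one follows
from results of Rogozin \cite{Rog} and Ball \cite{Ball}, see \cite{BC}. Versions for
linear maps into $\R^k$ are due to Zamir and Feder \cite{ZF} and to Rudelson and
Vershynin \cite{RV}. None of these results requires smoothness or convexity of the
densities.

Much less is known for non-linear statistics. Bobkov, Naumov and Ulyanov \cite{BNU}
determined $M(W)$ up to absolute constants for $W=\sum\lambda_iZ_i^2$, where the
$Z_i$ are independent standard normal and $\lambda_i>0$. In particular,
\begin{equation}\label{bnu}
M(W)\asymp A_1^{-1/2}\quad\mbox{if}\quad \max_i\lambda_i^2\le A_1/3,
\qquad\mbox{where}\quad A_1=\sum_i\lambda_i^2 .
\end{equation}
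Their argument uses the fact that $W$ is still a sum of independent terms. For
general polynomials, dimension-free anti-concentration bounds are known for
log-concave measures \cite{CW,GM,KZ} and for products of densities of bounded
variation \cite{Kos1}. Kosov \cite{Kos2} treats bounded densities by an induction
that works with one coordinate at a time. Related problems on the discrete cube were
solved recently in \cite{Gre,OAI}. We are not aware of an analogue of (\ref{linear})
for polynomials in independent variables with arbitrary densities.

Such an analogue is the main subject of this paper, see Theorem~\ref{epi} below. By
conditioning on all variables but one, it is easy to get
$$
N(f(X))\ge d^{-2}\max_i\,N(X_i)\,e^{2\E\log|\partial_if(X)|}.
$$
As in the linear case, the problem is to replace the maximum by the sum. We do this
by proving a non-linear form of Young's convolution inequality, Theorem~\ref{young}.
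In a fixed dimension, weighted inequalities of this kind belong to the theory of
algebraic Brascamp--Lieb inequalities developed by Duncan \cite{Dun}. The new
feature here is that the constant does not depend on $n$.
Theorems~\ref{small}--\ref{max} are applications; the last of them extends
(\ref{bnu}) to polynomials of any degree with non-negative coefficients.

The proof uses several known ideas. Kane \cite{Kane} bounded the Gaussian surface
area of an algebraic hypersurface by counting its intersections with the random
ellipse $Z\cos t+Z'\sin t$. A general product measure has no such rotations. We
replace them by motions along polynomial preimages of $[-1,1]$, a class of sets
familiar in approximation theory \cite{Tot}. These motions preserve equilibrium
measures. To reach arbitrary densities we mix the equilibrium measures of nested
sets, as in the formula of Buyarov and Rakhmanov \cite{BR}. The passage from an
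inequality of Young's type to an entropy inequality is standard, see \cite{Lieb,CC}.

\section{Main results}

Throughout, $X=(X_1,\dots,X_n)$ has independent components with densities
$p_1,\dots,p_n$, and all polynomials are real.

\begin{theorem}\label{epi}
Let $f$ be a polynomial of degree $d\ge1$. Assume that all $h(X_i)$ are finite and
that $\log|\partial_if(X)|$ is integrable whenever $\partial_if\not\equiv0$. Then
$f(X)$ has a density, its entropy is well defined in $(-\infty,+\infty]$, and
\begin{equation}\label{main}
N(f(X))\ \ge\ \frac1{2e^2d^2}\,\sum_{i=1}^nN(X_i)\,
\exp\big\{2\,\E\log|\partial_if(X)|\big\}.
\end{equation}
The terms with $\partial_if\equiv0$ are taken to be zero.
\end{theorem}

{\bf Remark.} The order $d^{-2}$ is optimal for every $n$. Let $X_i=\cos U_i$ with
$U_i$ uniform on $(0,\pi)$, and let $f(x)=\sum T_d(x_i)$, where
$T_d(\cos u)=\cos du$. Then $N(X_i)=\pi^2/4$ and $\E\log|T_d'(X_i)|=\log d$, so the
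sum in (\ref{main}) equals $\pi^2d^2n/4$. On the other hand,
$N(f(X))\le2\pi e\,\Var f(X)=\pi en$. We do not know whether the factor $2e^2$ in
(\ref{main}) can be replaced by $1$.

\smallskip

Theorem~\ref{epi} follows from a result about polynomial maps
$f=(f_1,\dots,f_k)$ from $\R^n$ to $\R^k$, $1\le k\le n$. Let $d_1,\dots,d_k\ge1$ be
the degrees of the components, and put
$$
\Delta=d_1\cdots d_k,\qquad C_k=(e\sqrt2)^k\,\frac{k^k}{k!}\ \le\ (e^2\sqrt2)^k .
$$
The letter $I$ always denotes a $k$-element subset of $\{1,\dots,n\}$, and
$J_I=\det(\partial_if_a)_{a\le k,\,i\in I}$ is the corresponding minor of the
Jacobian matrix. Given weights $\theta_I\ge0$ with $\sum_I\theta_I=1$, define
$$
\theta_i=\sum_{I\ni i}\theta_I,\qquad
G_\theta(x)=\prod_{I:\ \theta_I>0}
\Big(\frac{|J_I(x)|}{\sqrt{\theta_I}}\Big)^{\theta_I}.
$$
Note that $0\le\theta_i\le1$ and $\theta_1+\dots+\theta_n=k$.

\begin{theorem}\label{young}
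For all probability densities $\psi$ on $\R^k$ and $g_1,\dots,g_n$ on $\R$,
\begin{equation}\label{Y}
\int\psi(f(x))\,G_\theta(x)\prod_{i=1}^ng_i(x_i)^{1-\theta_i}\,dx\ \le\ C_k\Delta,
\end{equation}
where the integral is taken over the set on which all $g_i(x_i)>0$.

Moreover, assume that all $h(X_i)$ are finite, that not all $J_I$ vanish
identically, and that $\log|J_I(X)|$ is integrable whenever $J_I\not\equiv0$. Then
$f(X)$ has a density, $h(f(X))$ is well defined in $(-\infty,+\infty]$, and
\begin{equation}\label{vec}
e^{2h(f(X))}\ \ge\ \frac1{(C_k\Delta)^2}\sum_{I:\ J_I\not\equiv0}
e^{2\E\log|J_I(X)|}\prod_{i\in I}N(X_i).
\end{equation}
\end{theorem}

If all $M(X_i)\le1$, then $p_i\le p_i^{1-\theta_i}$, and (\ref{Y}) gives
\begin{equation}\label{weighted}
\E\,\psi(f(X))\,G_\theta(X)\ \le\ C_k\Delta\int_{\R^k}\psi
\qquad\mbox{for every Borel }\psi\ge0.
\end{equation}
For linear $f$, inequality (\ref{vec}) is the Zamir--Feder inequality up to the
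factor $C_k^2$, and (\ref{weighted}) with $\theta_I$ proportional to $J_I^2$ is the
Rudelson--Vershynin theorem.

\smallskip

{\bf Remark.} For $k=1$ one has $G_\theta\le|\nabla f|$, but (\ref{weighted})
becomes false if $G_\theta$ is replaced by $|\nabla f|$. Take $f(x)=|x|^2$, and let
$X_i$ be uniform on $[0,1-1/n]\cup[R,R+1/n]$, where $n\ge2$ and $R\ge n^2$. With
probability at least $1/e$, exactly one $X_i$ falls in the second interval, and then
$R\le|X|\le R+2/n$. If $\psi$ is the uniform density on $[R^2,(R+2/n)^2]$, it
follows that $\E\,\psi(f(X))|\nabla f(X)|\ge n/(4e)$.

\smallskip

We turn to the applications. Let $|A|$ denote Lebesgue measure. For a polynomial
$u=\sum a_\alpha x^\alpha$ of degree at most $m$, define the Bombieri norm of its
part of degree $m$ by
$$
[u]_m^2=\sum_{|\alpha|=m}\frac{\alpha_1!\cdots\alpha_n!}{m!}\,a_\alpha^2 .
$$

\begin{theorem}\label{small}
Let all $M(X_i)\le1$. For every polynomial $f$ of degree $d\ge1$ and every Borel set
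$A\subset\R$,
\begin{equation}\label{cw}
\P\{f(X)\in A\}\le12\,d\,\Big(\frac{|A|}{[f]_d}\Big)^{1/d}.
\end{equation}
If $f$ is a polynomial map into $\R^k$ whose minors $J_I$ have degree at most $m$,
$m\ge1$, and $D=(\sum_I[J_I]_m^2)^{1/2}>0$, then for every Borel set
$A\subset\R^k$,
\begin{equation}\label{cwk}
\P\{f(X)\in A\}\le12\,(m+1)\Big(\frac{C_k\Delta\,|A|}{D}\Big)^{1/(m+1)}.
\end{equation}
\end{theorem}

{\bf Remark.} No moments are assumed here. The example $f=x_1^d$ shows that the
exponent in (\ref{cw}) is sharp. For components of degree $d$ and $m=k(d-1)$, the
exponent in (\ref{cwk}) is the sharp one found for log-concave measures in
\cite{KZ}. We do not claim that the factor $d$ in (\ref{cw}) is optimal: under their
stronger assumptions, \cite{GM,Kos1} obtain a factor of order $d$ with the
unweighted Euclidean norm of the top coefficients in place of $[f]_d$.

\smallskip

Under a moment condition, Theorem~\ref{epi} determines the entropy power up to a
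constant factor.

\begin{theorem}\label{two}
Let $M(X_i)\le1$ and $\E X_i^{2d}\le L$ for all $i$, where $L\ge1$. There is
$c(d,L)>0$, independent of $n$, such that every non-constant polynomial $f$ of
degree at most $d$ satisfies
$$
c(d,L)\,\Var f(X)\ \le\ N(f(X))\ \le\ 2\pi e\,\Var f(X).
$$
\end{theorem}

The density of $f(X)$ may be unbounded, so a similar statement for $M$ needs further
assumptions.

\begin{theorem}\label{max}
Let $X_i\ge0$, $M(X_i)\le1$ and $\E X_i^{2d}\le L$ for all $i$, where $L\ge1$. Let
$f$ be a polynomial of degree $d\ge1$ with non-negative coefficients, and put
$$
\lambda_i=\partial_if(1,\dots,1),\qquad A_1=\sum_{i=1}^n\lambda_i^2 .
$$
If $\max_i\lambda_i^2\le2A_1/(3d)$, then
$$
\frac1{\sqrt{12L}}\,\frac1{\sqrt{A_1}}\ \le\ M(f(X))\ \le\
\frac{4d\cdot6^d}{\sqrt{A_1}}.
$$
The upper bound does not require the moment condition.
\end{theorem}

{\bf Remark.} For $X_i=|Z_i|$ and a diagonal quadratic form this is (\ref{bnu}),
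with the same threshold $1/3$. A threshold of order $1/d$ is necessary: for $d\ge2$
and $X_i$ uniform on $(0,1)$, the sum $X_1^d+\dots+X_{d-1}^d$ has an unbounded
density.

\section{Auxiliary results}

Let $\cS$ be the countable family of non-empty finite unions of non-degenerate
compact intervals with rational endpoints. We first attach to each $S\in\cS$ a
probability measure $\omega_S$.

\begin{lemma}\label{cheb}
Let $S\in\cS$ have $\ell$ components, and let $r\ge1$ be an integer. There is a
polynomial $P$ of degree $r$, with $|P|\le1$ on $S$, such that for each
$s\in(-1,1)$ the equation $P(x)=s$ has $r$ simple roots
$\xi_1(s)<\dots<\xi_r(s)$ in the convex hull of $S$. All but at most $\ell-1$ of the
functions $\xi_l$ take their values in $S$.
\end{lemma}

\noindent{\bf Proof.} Take the monic polynomial of degree $r$ with the least uniform
norm on $S$, and divide it by this norm. By Chebyshev's alternation theorem, which
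holds on any infinite compact subset of $\R$, the resulting polynomial $P$ takes the
values $\pm1$ alternately at some points $y_0<\dots<y_r$ of $S$. Hence $P-s$ has a
root in each of the $r$ intervals $(y_{l-1},y_l)$. These roots are simple, and there
are no others. If such an interval is not contained in $S$, it contains one of the
$\ell-1$ gaps of $S$. This proves the lemma.

\smallskip

The functions $\xi_l$ are smooth. Their ranges are disjoint and fill the set
$F=\{x:|P(x)|<1\}$, which contains all but finitely many points of $S$. Let
$\varphi$ and $l$ be independent and uniform on $(0,2\pi)$ and $\{1,\dots,r\}$. Then
$\eta=\xi_l(\cos\varphi)$ has the density
$$
\omega_{S,r}(x)=\frac{|P'(x)|}{\pi r\sqrt{1-P(x)^2}}>0,\qquad x\in F,
$$
and
\begin{equation}\label{speed}
\frac{d}{d\varphi}\,\xi_l(\cos\varphi)=-\frac{\sin\varphi}{P'(\eta)}
=\frac{\ep}{\pi r\,\omega_{S,r}(\eta)},\qquad\ep=\pm1 .
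\end{equation}
The substitution $\varphi\mapsto2\pi-\varphi$ preserves $\eta$ and reverses $\ep$.
Therefore $\ep$ is a symmetric sign independent of $\eta$.

The law of $\eta$ is carried by the convex hull of $S$ and gives mass at most
$(\ell-1)/r$ to the complement of $S$. By a diagonal argument, we may fix a sequence
$r\to\infty$ along which, for every $S\in\cS$, this law converges weakly to a
probability measure $\omega_S$ with $\omega_S(S)=1$. (The limit is the equilibrium
measure of $S$, but this will not be used.)

Now let $f:\R^n\to\R^k$ be as in Theorem~\ref{young}. Fix $S_1,\dots,S_n\in\cS$ and
$r$, and let $P_i$ and $\xi_{i,l}$ correspond to $S_i$. Fix also $\varphi\in\R^n$
and a map $b:\{1,\dots,n\}\to\{1,\dots,k\}$, which splits the coordinates into $k$
blocks. For $l=(l_1,\dots,l_n)\in\{1,\dots,r\}^n$, put
$$
x_l(t)=\Big(\xi_{i,l_i}\big(\cos(\varphi_i+t_{b(i)})\big)\Big)_{i\le n},\qquad
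\Phi_l(t)=f(x_l(t)).
$$
These maps are smooth on the open set $U$, of full measure in $(0,2\pi)^k$, on which
no $\varphi_i+t_{b(i)}$ is a multiple of $\pi$.

\begin{lemma}\label{count}
For every $y\in\R^k$, there are at most $2^kr^{n-k}\Delta$ pairs $(l,t)$ with
$t\in U$, $\Phi_l(t)=y$ and $\det\Phi_l'(t)\ne0$.
\end{lemma}

\noindent{\bf Proof.} We use B\'ezout's theorem in the following form. For a square
system of polynomial equations, the number of complex solutions with non-singular
Jacobian matrix is at most the product of the degrees.

Each of our pairs gives a solution $x=x_l(t)$, $c_j=\cos t_j$, $s_j=\sin t_j$ of the
system
\begin{align*}
P_i(x_i)&=c_{b(i)}\cos\varphi_i-s_{b(i)}\sin\varphi_i &&(i\le n),\\
c_j^2+s_j^2&=1 &&(j\le k),\\
f_a(x)&=y_a &&(a\le k)
\end{align*}
in $n+2k$ unknowns, and different pairs give different solutions. These solutions
are non-singular. Indeed, let $(\dot x,\dot c,\dot s)$ solve the linearized system.
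The second line gives $(\dot c_j,\dot s_j)=\tau_j(-s_j,c_j)$ for some vector $\tau$.
Since $P_i'(x_i)\ne0$, the first line gives $\dot x=x_l'(t)\tau$. The third line
becomes $\Phi_l'(t)\tau=0$, so $\tau=0$.

Now substitute $c_j=u_j^r-2$ and $s_j=v_j^r-2$. As $c_j+2$ and $s_j+2$ are non-zero,
each of the above solutions produces $r^{2k}$ non-singular complex solutions
$(x,u,v)$ of the new system. The product of its degrees is $r^n(2r)^k\Delta$.
Dividing by $r^{2k}$ proves the lemma.

\smallskip

The factor $r^{-k}$ gained in Lemma~\ref{count} exactly compensates for the factor
$1/r$ in the velocities (\ref{speed}). This leads to the following inequality of
Crofton type.

\begin{lemma}\label{crofton}
For all $S_1,\dots,S_n\in\cS$ and every continuous probability density $\psi$ on
$\R^k$,
\begin{equation}\label{cr}
\sum_I\sqrt{\theta_I}\int\psi(f)\,|J_I|\prod_{i\in I}1_{S_i}(x_i)\,dx_i
\prod_{i\notin I}\omega_{S_i}(dx_i)\ \le\ 2^{k/2}\,\frac{k^k}{k!}\,\Delta .
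\end{equation}
\end{lemma}

\noindent{\bf Proof.} By the area formula and Lemma~\ref{count},
\begin{equation}\label{area}
\sum_l\int_U\psi(\Phi_l(t))\,|\det\Phi_l'(t)|\,dt\le2^kr^{n-k}\Delta .
\end{equation}
Let $\varphi$ and $l$ be independent and uniform on $(0,2\pi)^n$ and
$\{1,\dots,r\}^n$. For each fixed $t$, the vector $\eta=x_l(t)$ has independent
components with densities $\omega_i=\omega_{S_i,r}$. Call $I$ a transversal if $b$
is one-to-one on $I$. Expanding the determinant by columns and using (\ref{speed}),
we get
$$
\det\Phi_l'(t)=(\pi r)^{-k}\,V,\qquad
V=\sum_{I\ {\rm transversal}}\pm J_I(\eta)\prod_{i\in I}
\frac{\ep_i}{\omega_i(\eta_i)} .
$$
Here the signs $\pm$ depend only on $I$ and $b$, and the $\ep_i$ are independent
symmetric signs, independent of $\eta$. Average (\ref{area}) over $\varphi$ and
divide by $(2\pi)^kr^n$. The result is
\begin{equation}\label{V}
\E\,\psi(f(\eta))\,|V|\le\Delta .
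\end{equation}

Khinchin's inequality with the best constant \cite{Sz} states that
$\E|\sum a_i\ep_i|\ge2^{-1/2}(\sum a_i^2)^{1/2}$. Apply it successively to the signs
of each of the $k$ blocks, using between the steps Minkowski's inequality
$\E(\sum Y_i^2)^{1/2}\ge(\sum(\E|Y_i|)^2)^{1/2}$. Together with the Cauchy--Schwarz
inequality, this gives
\begin{align*}
2^{k/2}\,\E\big(|V|\,\big|\,\eta\big)
&\ge\Big(\sum_{I\ {\rm transversal}}
J_I(\eta)^2\prod_{i\in I}\omega_i(\eta_i)^{-2}\Big)^{1/2}\\
&\ge\sum_{I\ {\rm transversal}}\sqrt{\theta_I}\,|J_I(\eta)|
\prod_{i\in I}\omega_i(\eta_i)^{-1}.
\end{align*}
Insert this in (\ref{V}) and average over all $k^n$ maps $b$. Each $I$ is a
transversal for a fraction $k!/k^k$ of them. Hence, with $F_i=\{|P_i|<1\}$,
$$
\sum_I\sqrt{\theta_I}\int\psi(f)\,|J_I|\prod_{i\in I}1_{F_i}(x_i)
\prod_{i\notin I}\omega_{S_i,r}(x_i)\,dx\le2^{k/2}\,\frac{k^k}{k!}\,\Delta .
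$$
We may replace $1_{F_i}$ by $1_{S_i}$, which is not larger almost everywhere. The
function $\psi(f)|J_I|$ is continuous, and all the measures live on a fixed compact
set. Letting $r\to\infty$ along the chosen sequence proves the lemma.

\smallskip

The last lemma shows how to mix the measures $\omega_S$ in order to reach a given
distribution. The bound $T\le e^\theta$ in it is what keeps the final constant
independent of $n$.

\begin{lemma}\label{mix}
Let $Q_1,\dots,Q_\ell\in\cS$ be disjoint intervals, let $m_1,\dots,m_\ell$ be
positive numbers with sum $1$, and let $0\le\theta\le1$. There exist
$T\le e^\theta$ and a piecewise constant family $S(t)$, $0\le t<T$, of non-empty
unions of these intervals with the following property. If
$$
\rho=\int_0^T\omega_{S(t)}\,dt,\qquad w(x)=\int_0^T1_{S(t)}(x)\,dt,
$$
then $w^\theta\rho(Q_j)^{1-\theta}=m_j^{1-\theta}$ on $Q_j$ for every $j$, where
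zeroth powers are equal to $1$.
\end{lemma}

\noindent{\bf Proof.} If $\theta=1$, take $T=1$ and $S(t)=\bigcup Q_j$. Let
$\theta<1$ and $\kappa=\theta/(1-\theta)$. Start with $S(0)=\bigcup Q_j$, put
$$
\mu_j(t)=\int_0^t\omega_{S(s)}(Q_j)\,ds,
$$
and delete $Q_j$ from the current set at the first time $t_j$ when
$t^\kappa\mu_j(t)=m_j$. Between deletions, the sum of the $\mu_j$ over the remaining
intervals grows with unit speed. So the next deletion always occurs in finite time,
and all intervals have been deleted at some time $T$.

After its deletion an interval receives no more mass. Thus
$\rho(Q_j)=\mu_j(t_j)$ and $w=t_j$ on $Q_j$, which gives the required identity.

To bound $T$, number the intervals so that $t_1\le\dots\le t_\ell=T$, and put
$R_0=0$, $R_j=\rho(Q_1)+\dots+\rho(Q_j)$. The first $j$ intervals receive all their
mass before time $t_j$, so $R_j\le t_j$. Also $R_\ell=T$. Therefore
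$$
1=\sum_jt_j^\kappa\,\rho(Q_j)\ge\sum_jR_j^\kappa\,(R_j-R_{j-1})
\ge\int_0^Ts^\kappa\,ds=(1-\theta)\,T^{1/(1-\theta)}.
$$
Hence $T\le(1-\theta)^{-(1-\theta)}\le e^\theta$. This proves the lemma.

\section{Proofs of main results}

{\bf Proof of Theorem~\ref{young}.} First let $\psi$ be continuous with compact
support, and let all $g_i$ vanish outside $[-R,R]$. Along a sequence $\delta\to0$,
choose probability densities $g_i^\delta\to g_i$ almost everywhere, of the following
form: $g_i^\delta$ is a positive constant on each of finitely many disjoint
intervals $Q\in\cS$, $Q\subset[-R,R]$, of length at most $\delta$, and it is zero
elsewhere. We call these intervals the cells of the $i$-th coordinate.

Apply Lemma~\ref{mix} to these cells, with the masses $\int_Qg_i^\delta$ and with
$\theta=\theta_i$. We obtain $T_i$, $S_i(t)$, $\rho_i$ and $w_i$, where
$$
T_1\cdots T_n\le e^{\theta_1+\dots+\theta_n}=e^k .
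$$
Write (\ref{cr}) for the sets $S_1(t_1),\dots,S_n(t_n)$ and integrate over
$0\le t_i<T_i$. Each term on the left contains exactly one factor for every
coordinate, so
\begin{equation}\label{mixed}
\sum_I\sqrt{\theta_I}\int\psi(f)\,|J_I|\prod_{i\in I}w_i(x_i)\,dx_i
\prod_{i\notin I}\rho_i(dx_i)\le C_k\Delta .
\end{equation}

Let $\bar\rho_i$ be the function equal to $\rho_i(Q)/|Q|$ on each cell $Q$ and to
zero elsewhere. Replacing $\rho_i(dx_i)$ by $\bar\rho_i(x_i)\,dx_i$ in
(\ref{mixed}) does not change the mass of any product of cells. The total masses are
at most $(2eR)^k$, and $\psi(f)|J_I|$ is uniformly continuous on $[-R,R]^n$. So this
replacement changes the left-hand side by $o(1)$ as $\delta\to0$.

On every product of cells, the weighted inequality between the arithmetic and
geometric means and Lemma~\ref{mix} give
$$
\sum_{I:\ \theta_I>0}\theta_I\,\frac{|J_I|}{\sqrt{\theta_I}}
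\prod_{i\in I}w_i\prod_{i\notin I}\bar\rho_i
\ \ge\ G_\theta\prod_{i=1}^nw_i^{\theta_i}\bar\rho_i^{\,1-\theta_i}
\ =\ G_\theta\prod_{i=1}^n(g_i^\delta)^{1-\theta_i}.
$$
Thus (\ref{Y}) holds for the densities $g_i^\delta$ with $C_k\Delta+o(1)$ on the
right. By Fatou's lemma, it holds for the $g_i$.

The restriction on the supports of the $g_i$ is removed by truncation and monotone
convergence. We have now shown that the image under $f$ of the measure
$G_\theta\prod g_i^{1-\theta_i}1_{\{g_i>0\}}\,dx$ is at most $C_k\Delta$ times
Lebesgue measure. Hence (\ref{Y}) holds for every Borel density $\psi$.

We pass to (\ref{vec}). Since some $J_I$ is non-zero almost everywhere, $Y=f(X)$ has
a density $q$. Denote by $B_I$ the terms of the sum in (\ref{vec}), and by $B$ the
sum itself. Put $\theta_I=B_I/B$, with $\theta_I=0$ if $J_I\equiv0$. By (\ref{Y})
with $\psi=q$ and $g_i=p_i$, the random variable
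$$
H=q(Y)\,G_\theta(X)\prod_ip_i(X_i)^{-\theta_i}
$$
satisfies $\E H\le C_k\Delta$. So the positive part of $\log H$ is integrable. The
logarithms of all factors other than $q(Y)$ are integrable by assumption, and
therefore $h(Y)=-\E\log q(Y)$ is well defined in $(-\infty,+\infty]$. Jensen's
inequality $\E\log H\le\log(C_k\Delta)$ now reads
\begin{align*}
h(Y)+\log(C_k\Delta)
&\ge\sum_{I:\ \theta_I>0}\theta_I\Big(\E\log|J_I(X)|+\sum_{i\in I}h(X_i)
-\frac12\log\theta_I\Big)\\
&=\frac12\log B .
\end{align*}
This completes the proof.

\medskip
\noindent{\bf Proof of Theorem~\ref{epi}.} Take $k=1$ in (\ref{vec}), and note that
$C_1^2=2e^2$.

\medskip
\noindent{\bf Proof of Theorem~\ref{small}.} Put $\kappa_m=12^m\,m!$ and
$\log^+z=\max(\log z,0)$. We first show that every polynomial $u$ of degree $m\ge1$
satisfies
\begin{equation}\label{log}
\E\log^+\frac{\delta}{|u(X)|}\le m\,\Big(\frac{\kappa_m\delta}{[u]_m}\Big)^{1/m},
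\qquad\delta>0 .
\end{equation}
If $m=1$, take $\theta_i=(\partial_iu)^2/[u]_1^2$ in (\ref{weighted}). Then
$G_\theta=[u]_1$, so $M(u(X))\le e\sqrt2/[u]_1$. This gives (\ref{cw}) for $d=1$. It
also gives (\ref{log}) for $m=1$, since $\int\log^+(\delta/|y|)\,dy=2\delta$.

Suppose that (\ref{log}) holds for some $m$. Consider any map whose minors have
degree at most $m$, with $D>0$, and take $\theta_I=[J_I]_m^2/D^2$. Write
$G=G_\theta(X)$ and $a=D/\kappa_m$. By convexity of the positive part,
\begin{equation}\label{logG}
\E\log^+\frac\delta G\le\sum_{I:\ \theta_I>0}\theta_I\,
\E\log^+\frac{\delta\sqrt{\theta_I}}{|J_I(X)|}\le m\,(\delta/a)^{1/m}.
\end{equation}
We shall also use the fact that, for $B>0$,
\begin{equation}\label{opt}
\min_{\delta>0}\Big(\frac B\delta+m\,(\delta/a)^{1/m}\Big)
=(m+1)\Big(\frac Ba\Big)^{1/(m+1)}\le m\,\Big(\frac{4B}a\Big)^{1/(m+1)},
\end{equation}
where the last step follows from $(1+1/m)^{m+1}\le4$.

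Let $u$ have degree $m+1$, with $[u]_{m+1}=1$, and put $Y=u(X)$. A direct
computation gives
\begin{equation}\label{bomb}
\sum_i[\partial_iu]_m^2=(m+1)^2\,[u]_{m+1}^2,
\end{equation}
so (\ref{logG}) applies to the map $u$ with $D=m+1$. Fix $s>0$. The inequality
$\log z\le z/e$ with $z=(G/\delta)(s/|Y|)^{m/(m+1)}$ yields
$$
\frac m{m+1}\,\log^+\frac s{|Y|}\le
\frac G{e\delta}\Big(\frac s{|Y|}\Big)^{m/(m+1)}1_{\{|Y|\le s\}}
+\log^+\frac\delta G .
$$
The integral of $(s/|y|)^{m/(m+1)}$ over $[-s,s]$ equals $2(m+1)s$. So by
(\ref{weighted}), the first term on the right has expectation at most $B/\delta$,
where $B=2\sqrt2\,(m+1)^2s$. By (\ref{logG}) and (\ref{opt}),
$$
\E\log^+\frac s{|Y|}\le(m+1)\big(8\sqrt2\,(m+1)\,\kappa_m\,s\big)^{1/(m+1)}.
$$
As $8\sqrt2<12$, this is (\ref{log}) for $m+1$. Hence (\ref{log}) and (\ref{logG})
hold for all $m$.

Now let $f$ be as in (\ref{cwk}); we may assume that $0<|A|<\infty$. The inequality
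$\log z\le z/e$ with $z=e^mG/\delta$ gives
$m\le e^{m-1}G/\delta+\log^+(\delta/G)$. Multiply it by $1_A(f(X))$ and take
expectations. Using (\ref{weighted}), (\ref{logG}) and (\ref{opt}) with
$B=e^{m-1}C_k\Delta|A|$, we obtain
\begin{align*}
\P\{f(X)\in A\}&\le\Big(\frac{4e^{m-1}\kappa_m\,C_k\Delta|A|}D\Big)^{1/(m+1)}\\
&\le12\,(m+1)\Big(\frac{C_k\Delta|A|}{3eD}\Big)^{1/(m+1)},
\end{align*}
because $m!\le(m+1)^{m+1}e^{-m}$. This implies (\ref{cwk}). If $k=1$ and $d\ge2$,
take $m=d-1$. Then $D=d\,[f]_d$ by (\ref{bomb}), and $C_1\Delta=e\sqrt2\,d<3ed$, so
(\ref{cw}) follows. This completes the proof.

\medskip
\noindent{\bf Proof of Theorem~\ref{two}.} The upper bound holds because the normal
law has the largest entropy for a given variance. Below, $c$ and $C$ denote positive
constants depending only on $d$ and $L$.

Let $v$ be a polynomial in one variable of degree at most $d$. Put
$R=(4L)^{1/(2d)}$ and $K=\max_{[-R,R]}|v'|$, so that $\P\{|X_i|\le R\}\ge3/4$. By
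the Remez inequality, for small enough $c$ the set of $x\in[-R,R]$ with
$|v'(x)|<cK$ has measure at most $1/2$. Since $p_i\le1$, we get
$\E\,v'(X_i)^2\ge c^2K^2/4$. On the other hand, the non-constant coefficients of $v$
are at most $CK$ in absolute value, so $\Var\,v(X_i)\le CK^2$. Thus
$\Var\,v(X_i)\le C\,\E\,v'(X_i)^2$. Let $\Var_i$ denote the variance with respect to
$X_i$. By the Efron--Stein inequality, every polynomial $u$ of degree at most $d$
satisfies
\begin{equation}\label{poinc}
\Var\,u(X)\le\sum_i\E\,\Var_i\,u(X)\le C\sum_i\E\,(\partial_iu(X))^2 .
\end{equation}

We prove the lower bound of the theorem together with the inequality
\begin{equation}\label{geo}
\exp\{2\,\E\log|u(X)|\}\ge c\,\E\,u(X)^2,\qquad u\not\equiv0,
\end{equation}
by induction on the degree of $u$. For constants (\ref{geo}) is trivial. Let $u$
have degree $m$, $1\le m\le d$, and let $Y=u(X)$ have mean $\mu$ and variance
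$\sigma^2$. The entropies $h(X_i)$ are finite and non-negative. By
Theorem~\ref{epi}, inequality (\ref{geo}) for the derivatives $\partial_iu$, and
(\ref{poinc}),
$$
N(Y)\ge c\sum_i\E\,(\partial_iu(X))^2\ge c\,\sigma^2 .
$$
This is the lower bound of the theorem for $u$. To get (\ref{geo}), consider the
probability density $\nu(y)=Z^{-1}|y|^{-1/2}e^{-(y-\mu)^2/\sigma^2}$, where
$$
Z=\sigma^{1/2}\int_{-\infty}^\infty|s+\mu/\sigma|^{-1/2}e^{-s^2}\,ds
\le C\sigma\,(\sigma^2+\mu^2)^{-1/4}.
$$
Non-negativity of relative entropy gives $h(Y)\le-\E\log\nu(Y)$. Hence
$$
\log\sigma-C\le h(Y)\le
\frac12\,\E\log|Y|+\log\sigma-\frac14\log(\sigma^2+\mu^2)+C,
$$
which is (\ref{geo}) for $u$. This completes the induction and the proof.

\medskip
\noindent{\bf Proof of Theorem~\ref{max}.} Write $f=\sum a_\alpha x^\alpha$, so that
$\lambda_i=\sum_\alpha\alpha_ia_\alpha$. Discarding the variables on which $f$ does
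not depend, we may assume that all $\lambda_i>0$.

Since $\E X^{2\alpha}\le L$ for $|\alpha|\le d$, the Efron--Stein and Minkowski
inequalities give
$$
\Var f(X)\le\sum_i\E\Big(\sum_{\alpha:\ \alpha_i>0}a_\alpha X^\alpha\Big)^2\le LA_1 .
$$
The lower bound now follows from the general inequality
$M^2(\xi)\,\Var\,\xi\ge1/12$, see Lemma~1 in \cite{BNU}.

For the upper bound, put
$$
\theta_i=\frac{\lambda_i^2}{A_1},\qquad
b_{ij}=\sum_\alpha\alpha_i\alpha_ja_\alpha,\qquad
\gamma_j=\frac1{A_1}\sum_i\lambda_ib_{ij}.
$$
The matrix $(b_{ij})$ is symmetric, with $b_{jj}\ge\lambda_j$ and
$\sum_ib_{ij}\le d\lambda_j$. Hence
$$
\theta_j\le\gamma_j\le\frac{d\,\max_i\lambda_i^2}{A_1}\le\frac23,\qquad
\sum_j\gamma_j\le d .
$$
On $(0,\infty)^n$, the inequality between the arithmetic and geometric means gives
$x_i\,\partial_if(x)\ge\lambda_i\prod_jx_j^{b_{ij}/\lambda_i}$, and therefore
$$
G_\theta(x)\ge\sqrt{A_1}\,\prod_jx_j^{\gamma_j-\theta_j}.
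$$

Put $\beta_j=(\gamma_j-\theta_j)/(1-\theta_j)\in[0,1)$, and consider the probability
densities $g_j(x)=c_j^{-1}p_j(x)\,x^{-\beta_j}$ on $(0,\infty)$. As $p_j$ is a
probability density bounded by $1$ and $x^{-\beta_j}$ is non-increasing,
$$
c_j\le\int_0^1x^{-\beta_j}\,dx=\frac{1-\theta_j}{1-\gamma_j}\le\frac1{1-\gamma_j}.
$$
It follows that
$$
p_j(x)\le p_j(x)^{1-\theta_j}\le
\frac{x^{\gamma_j-\theta_j}}{1-\gamma_j}\,g_j(x)^{1-\theta_j}.
$$
Multiply these inequalities and apply (\ref{Y}). For every probability density
$\psi$ on $\R$ we get
$$
\E\,\psi(f(X))\le\frac{e\sqrt2\,d}{\sqrt{A_1}}\,\prod_j\frac1{1-\gamma_j}.
$$
By convexity, $-\log(1-\gamma)\le\frac32\gamma\log3$ for $0\le\gamma\le2/3$, so the
product is at most $3^{3d/2}<6^d$. Since $e\sqrt2<4$, taking the supremum over
$\psi$ completes the proof.

\begin{thebibliography}{99}

\bibitem{Ball} Ball, K.: Cube slicing in $\R^n$. Proc. Amer. Math. Soc. 97, 465--473
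(1986).

\bibitem{BC} Bobkov, S.G., Chistyakov, G.P.: Bounds for the maximum of the density
of the sum of independent random variables. J. Math. Sci. 199, 100--106 (2014).

\bibitem{BNU} Bobkov, S.G., Naumov, A.A., Ulyanov, V.V.: Two-sided inequalities for
the density function's maximum of weighted sum of chi-square variables.
arXiv:2012.10747 (2020).

\bibitem{BR} Buyarov, V.S., Rakhmanov, E.A.: Families of equilibrium measures in an
external field on the real axis. Sb. Math. 190, 791--802 (1999).

\bibitem{CW} Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 233--248 (2001).

\bibitem{CC} Carlen, E.A., Cordero-Erausquin, D.: Subadditivity of the entropy and
its relation to Brascamp--Lieb type inequalities. Geom. Funct. Anal. 19, 373--405
(2009).

\bibitem{Dun} Duncan, J.: An algebraic Brascamp--Lieb inequality. arXiv:2001.03141
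(2020).

\bibitem{GM} Glazer, I., Mikulincer, D.: Anti-concentration of polynomials:
dimension-free covariance bounds and decay of Fourier coefficients.
arXiv:2108.04268 (2021).

\bibitem{Gre} Grebennikov, A.: Optimal bound for the polynomial Littlewood--Offord
problem. arXiv:2610.08708 (2026).

\bibitem{Kane} Kane, D.M.: The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions. Comput. Complexity 20, 389--412 (2011).

\bibitem{Kos1} Kosov, E.: Oscillatory integrals with polynomial phase and regularity
of distributions. arXiv:2511.02679 (2025).

\bibitem{Kos2} Kosov, E.: Absolute continuity of two-dimensional polynomial random
vectors. arXiv:2608.03922 (2026).

\bibitem{KZ} Kosov, E., Zhukova, A.: Nondegeneracy and regularity of polynomial
pushforwards. arXiv:2608.01516 (2026).

\bibitem{Lieb} Lieb, E.H.: Proof of an entropy conjecture of Wehrl. Comm. Math.
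Phys. 62, 35--41 (1978).

\bibitem{OAI} OpenAI: Average sensitivity of polynomial threshold functions.
Preprint, github.com/openai/math (2026).

\bibitem{Rog} Rogozin, B.A.: The estimate of the maximum of the convolution of
bounded densities. Theory Probab. Appl. 32, 48--56 (1987).

\bibitem{RV} Rudelson, M., Vershynin, R.: Small ball probabilities for linear images
of high-dimensional distributions. Int. Math. Res. Not. 2015, 9594--9617 (2015).

\bibitem{Stam} Stam, A.J.: Some inequalities satisfied by the quantities of
information of Fisher and Shannon. Inform. Control 2, 101--112 (1959).

\bibitem{Sz} Szarek, S.J.: On the best constants in the Khinchin inequality. Studia
Math. 58, 197--208 (1976).

\bibitem{Tot} Totik, V.: Polynomial inverse images and polynomial inequalities. Acta
Math. 187, 139--160 (2001).

\bibitem{ZF} Zamir, R., Feder, M.: A generalization of the entropy power inequality
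with applications. IEEE Trans. Inform. Theory 39, 1723--1728 (1993).

\end{thebibliography}

\end{document}
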